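# Sharp Limits of the APP Method for Box Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst case of the accelerated proximal point (APP) algorithm of Wang, Yu and Chen for box constrained quadratic programming (BQP) is studied, with subproblems solved exactly. APP extrapolates when the ratio of successive step lengths has stayed below 1 and changed by less than $\varepsilon\in(0,1)$ for $a$ consecutive steps. Let $\rho<1$ bound the contraction factor of the plain proximal point (PP) algorithm on a strictly convex BQP. We show that the critical value of $\rho$ is $1/4$. If $\rho>1/4$, then for every $\varepsilon$ and $a$, APP fails to converge for an open set of problems and starting points, in a suitable dimension. If $\rho<1/4$, it converges globally whenever $a\ge2$ and $\varepsilon\le(1-4\rho)^2/40$. Restarting after each extrapolation moves the critical value to $2^{-1/(a+2)}$, and three variables suffice for failure above it. Finally, for problems without bounds and $\varepsilon(a+1)^2\ge0.9$, the worst-case speed-up of the restarted algorithm over PP is at most $4.591\ldots$. This constant is approached as $\rho\to1$ and then $a\to\infty$.

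**Keywords** box constrained quadratic programming · accelerated proximal point algorithm · extrapolation · non-convergence

**Mathematics Subject Classification** 90C20 · 65B99

## 1 Introduction

The subject of this paper is the box constrained quadratic program (BQP)
$$\min\ q(x)=\tfrac12x^TQx+r^Tx\qquad\text{s.t.}\quad x\in\Omega=\{x:\ l\le x\le u\},\tag{1}$$
with $Q$ symmetric.

The proximal point (PP) algorithm solves (1) by iterating the map
$$T(c)=\arg\min\{q(x)+\tfrac\gamma2\|x-c\|^2:\ x\in\Omega\},$$
where $\gamma>0$ and $Q+\gamma I\succ0$. If $Q\succ0$, then $T$ is a contraction with factor $\gamma/(\gamma+\lambda_{\min}(Q))$ [2]. For indefinite $Q$ and a bounded box, PP still converges $R$-linearly [3]. However, it can be slow.

Wang, Yu and Chen [1] showed that, under strict complementarity, PP eventually becomes a linear iteration. They therefore applied an extrapolation of Aitken–Lyusternik type [4]. Put
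$$d_k=x^k-x^{k-1},\qquad \omega_k=\|d_k\|/\|d_{k-1}\|,$$
and fix $\varepsilon\in(0,1)$ and an integer $a\ge1$. Call an index $j\ge3$ *stable* if $\omega_{j-1}$ and $\omega_j$ are defined, $\omega_j<1$, and $|\omega_j-\omega_{j-1}|<\varepsilon$. The *test passes at $k$* if $k-a+1,\dots,k$ are all stable. The accelerated PP (APP) algorithm is
$$x^{k+1}=T(c_k),\qquad c_k=x^k+\beta_kd_k,\qquad
\beta_k=\begin{cases}\omega_k/(1-\omega_k)&\text{if the test passes at }k,\\0&\text{otherwise,}\end{cases}\tag{2}$$
with $c_0=x^0$. The experiments in [1] use $\varepsilon=0.1$ and $a=2$, and show large savings. No convergence theorem for (2) is given there, and we know of no later theorem or counterexample.

Other methods that estimate a step from past iterates are known to cycle. Dai and Fletcher [5] showed this for the projected Barzilai–Borwein method on a BQP. Mai and Johansson [6] showed it for Anderson acceleration on a piecewise quadratic function. These methods have no switching test, so the examples leave open whether a strict enough test prevents failure.

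For momentum prescribed in advance, more is known. Heavy-ball cycles were found in [7] and constructed on roots of unity in [8], and the worst-case asymptotic rate of Nesterov's method is studied in [9]. From [8, 10] we take the idea of choosing an orbit first and interpolating a convex function afterwards. In (2), however, the orbit must also generate its own momentum and pass the test, and the function must come from a BQP.

For $\rho\in(0,1)$, let $\mathcal P_\rho$ be the class of problems (1), of any dimension, with $\gamma/(\gamma+\lambda_{\min}(Q))\le\rho$. In this paper, we first show that some choice of $(\varepsilon,a)$ makes APP converge on all of $\mathcal P_\rho$ if $\rho<1/4$, and that no choice does if $\rho>1/4$. Thus no setting of the test is safe even on problems where each PP step divides the error by three. The reason is that extrapolated steps can themselves pass the test, so that $\omega_k$ drifts slowly up to 1.

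Moreover, we analyze the natural repair, which discards the history after every extrapolation. It converges on $\mathcal P_\rho$ if $\rho^{a+2}<1/2$ and can fail if $\rho^{a+2}>1/2$. For problems without bounds and $\varepsilon(a+1)^2\ge0.9$, we determine its worst-case speed-up as $\rho\to1$ to within the factor $(a+1)/(a+2)$. Throughout, subproblems are solved exactly and no stopping tolerance is used. The inexact steps allowed in the implementation of [1] are not considered.

The paper is organized as follows. Section 2 collects the optimality conditions. Section 3 treats APP, and Section 4 treats the restarted algorithm.

## 2 Optimality conditions

Dividing $q$ by $\gamma$, we assume $\gamma=1$. Put
$$\sigma=1/\rho,\qquad\mu=\sigma-1,$$
so that $\mathcal P_\rho$ is defined by $Q\succeq\mu I$.

In the convergence proofs we translate the solution $\bar x$ to $0$. Let $F=q-q(\bar x)$ on $\Omega$ and $F=+\infty$ elsewhere. Then $f=F-\frac\mu2\|\cdot\|^2$ is convex, $f\ge f(0)=0$, and
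$$x=T(c)\iff c-x\in\partial F(x)\iff c-\sigma x\in\partial f(x).\tag{3}$$
For $x=T(c)$ and any $y$, strong convexity gives
$$2F(x)\le\|c-x\|^2/\mu,\tag{4}$$
$$2F(x)+\|x-c\|^2+\sigma\|y-x\|^2\le2F(y)+\|y-c\|^2.\tag{5}$$

## 3 APP algorithm and convergence

### 3.1 Convergence for $\rho<1/4$

We begin with the usual energy of inertial proximal methods (cf. [13]), namely $V_k=2F(x^k)+\|d_k\|^2$.

**Lemma 1** *For a problem in $\mathcal P_\rho$, if $k\ge1$ and $0\le\beta_k\le1$, then $V_{k+1}\le\rho V_k$.*

*Proof.* Write $x=x^{k+1}$, $y=x^k$, $g=c_k-\sigma x$ and $h=\sigma x-y$, so that $g+h=\beta_kd_k$. By (3), $f(x)-f(y)\le\langle g,x-y\rangle$ and $f(x)\le\langle g,x\rangle$. Adding $\mu$ times the second inequality to the first, we obtain
$$2\sigma f(x)-2f(y)\le2\langle g,h\rangle\le\beta_k^2\|d_k\|^2-\|h\|^2.$$
Since $\|h\|^2=\sigma\|x-y\|^2+\sigma\mu\|x\|^2-\mu\|y\|^2$, this gives $\sigma V_{k+1}\le V_k$. ∎

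**Theorem 1** *Assume $\rho<1/4$, $a\ge2$ and $\varepsilon\le(1-4\rho)^2/40$. Then for every problem in $\mathcal P_\rho$ and every $x^0$, APP satisfies $V_k\le\rho^{k-1}V_1$. In particular, $x^k$ converges $R$-linearly to $\bar x$.*

*Proof.* By Lemma 1, it suffices to show that the test never passes with $\omega_k>1/2$. Suppose $k$ is the first index where it does. Then $\beta_j\le1$ for all $j<k$.

Let $i$ be the smallest index such that the test passes at all of $i,\dots,k$. It fails at $i-1$, so $i-a$ is not stable. Since $a\ge2$, it also fails at $i-2$. Hence $x^{i-1}$ and $x^i$ come from plain PP steps, and $\omega_i\le\rho<1/4$.

Put $\Delta=1-4\rho$ and $m=\lceil4/\Delta\rceil\le5/\Delta$, so that $m\varepsilon\le\Delta/8$. The indices $i,\dots,k$ are stable. Therefore $k-i>m$, and
$$\omega_j\ge\tfrac12(1-\Delta/4)\ge\tfrac38\qquad(k-m\le j\le k).$$
Take $j=k-m$. Then $\|c_{j-1}-x^j\|\le\|d_{j-1}\|+\|d_j\|\le\frac{11}3\|d_j\|$. Since $\mu>3$, (4) gives $V_j\le6\|d_j\|^2$. By Lemma 1,
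$$4^{-m}(1-\Delta/2)^m\|d_j\|^2\le\|d_k\|^2\le V_k\le6\cdot4^{-m}(1-\Delta)^m\|d_j\|^2.$$
As $d_j\neq0$ and $1-\Delta\le(1-\Delta/2)^2$, we get $1\le6(1-\Delta/2)^m\le6e^{-2}<1$, a contradiction. ∎

### 3.2 Non-convergence for $\rho>1/4$

We need two lemmas. The first shows that a BQP can imitate a polyhedral convex function. Given matrices $A,B$, a vector $e$ and a positive vector $b\in\mathbb R^{n_2}$, let
$$\phi(z)=\min\{b^T\lambda:\ \lambda\ge0,\ Az+B\lambda=e\}\qquad(z\in[-2,2]^{n_1}).$$
Set $\phi=+\infty$ outside this cube or if there is no such $\lambda$, and assume $\phi\not\equiv+\infty$. Let $T_0(c)$ minimize $\phi(z)+\frac\mu2\|z\|^2+\frac12\|z-c\|^2$. As in (3),
$$z=T_0(c)\iff c-\sigma z\in\partial\phi(z).\tag{6}$$

**Lemma 2** *For $K>0$, the BQP with objective*
$$q_K(z,y)=\tfrac\mu2(\|z\|^2+\|y\|^2)+Kb^Ty+\tfrac K2\|Az+KBy-e\|^2$$
*on $[-2,2]^{n_1}\times[0,1]^{n_2}$ belongs to $\mathcal P_\rho$. As $K\to\infty$, its proximal map $T_K(c,c')$ tends to $(T_0(c),0)$ uniformly on bounded sets.*

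*Proof.* The Hessian is at least $\mu I$. Fix $(c,c')$. Let $(z^*,\lambda^*)$ be optimal in the problem defining $T_0(c)$, with value $v^*$. The point $(z^*,\lambda^*/K)$ lies in the box for large $K$, and its proximal objective tends to $v^*+\frac12\|c'\|^2$.

Write $(z_K,y_K)=T_K(c,c')$. All terms of the proximal objective are nonnegative and $b>0$. Hence $\lambda_K=Ky_K$ is bounded, $y_K\to0$, and $Az_K+B\lambda_K-e\to0$. Every cluster point of $(z_K,\lambda_K)$ is therefore feasible for the limit problem, with value at most $v^*$. Thus $z_K\to z^*$. The convergence is uniform on bounded sets because all the maps are nonexpansive. ∎

**Lemma 3** *Assume $\|z_0\|>\dots>\|z_N\|$, and let the vectors $g_0,\dots,g_N$ satisfy*
$$\|g_{k+1}\|\|z_k\|+\|g_k\|\|z_{k+1}\|<\langle g_k,z_k\rangle+\langle g_{k+1},z_{k+1}\rangle\qquad(0\le k<N).\tag{7}$$
*Then there are $b_0,\dots,b_N>0$ such that $b_j>b_k+\langle g_k,z_j-z_k\rangle$ for all $j\ne k$.*

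*Proof.* Put $R_k=\|z_k\|$, $G_k=\|g_k\|$ and $b_N=1$. By (7), we can choose the other $b_k$ so that
$$G_{k+1}R_k-\langle g_{k+1},z_{k+1}\rangle<b_k-b_{k+1}<\langle g_k,z_k\rangle-G_kR_{k+1}.\tag{8}$$
The Cauchy–Schwarz inequality gives
$$G_{k+1}(R_k-R_{k+1})<b_k-b_{k+1}<G_k(R_k-R_{k+1}).\tag{9}$$
So the $b_k$ are positive and the $G_k$ decrease. Now sum the differences between $k$ and $j$, using (8) for the one adjacent to $k$ and (9) for the others. Both for $j>k$ and for $j<k$, this yields
$$b_j-b_k>G_kR_j-\langle g_k,z_k\rangle\ge\langle g_k,z_j-z_k\rangle.\qquad∎$$

**Theorem 2** *Let $\rho\in(1/4,1)$, $\varepsilon\in(0,1)$ and $a\ge1$. In some dimension there is a nonempty open set of data $(Q,r,l,u)$ in $\mathcal P_\rho$, with finite bounds, such that for each of them APP fails to converge from a nonempty open set of feasible starting points.*

*Proof.* Decrease $\rho$ slightly, keeping $\sigma=1/\rho<4$. Then a whole neighborhood of the problem constructed below lies in the original class.

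Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{i\pi/3}$, so that $1-\bar\zeta=\zeta$. We choose three parameters in order: a small $\tau>0$ with $\tau<\varepsilon<1-2\tau$, a large $N\equiv5\pmod6$, and an angle $\psi$. The constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $N\to\infty$ with $\tau$ fixed, uniformly in $k$ and $\psi$.

**• The orbit.** Put $t=1-\tau$. Let $t_k=\tau$ for $k\le a+3$, let $t_{N-1}=t_N=t$, and interpolate linearly in between. Define
$$z_0=1,\qquad z_k=t_k\zeta z_{k-1}\quad(1\le k<N),\qquad z_N=t\zeta e^{i\psi}z_{N-1},$$
and extend this sequence with period $N+1$. Its step ratios are
$$\omega_k=t_{k-1}\frac{|t_k\zeta-1|}{|t_{k-1}\zeta-1|}=t_k+o(1)\quad(2\le k<N),\qquad
\omega_N=t\,\frac{|t\zeta e^{i\psi}-1|}{|t\zeta-1|}.$$
The ratio $\omega_N$ increases from $t$ to $1$ as $\psi$ increases from $0$ to the angle $\psi_*$ given by
$$1-2\cos(\pi/3+\psi_*)=(1-t+t^2)(1-t^2)/t^3.$$
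Thus $\psi_*=2\tau/\sqrt3+O(\tau^2)$. We take $\psi\in[0,\psi_*)$.

**• The test.** For large $N$, the indices $3,\dots,N$ are stable. Since $|z_{N-1}|\le t^{N-1}\to0$, we also have
$$\omega_{N+1}\to\infty,\qquad\omega_{N+2}\to|1-\tau\zeta|>1-\tau,\qquad\omega_{N+3}=\tau.$$
So $|\omega_j-\omega_{j-1}|>\varepsilon$ for $j=N+1,N+2,N+3$. Hence, in the first period and in every later one, the test passes exactly at the positions $a+2,\dots,N$.

The centers prescribed by (2) are therefore $c_k=z_k$ for $0\le k\le a+1$, and
$$c_k=\frac{1-\bar\zeta\,\omega_k/t_k}{1-\omega_k}\,z_k=\Big(\frac{\zeta}{1-t_k}+o(1)\Big)z_k\qquad(a+2\le k<N).\tag{10}$$
The last center is $c_N=z_N+\beta_N(z_N-z_{N-1})$. Here $z_N-z_{N-1}=(\zeta^2+O(\tau))z_{N-1}$ has argument $O(\tau)$, because $\zeta^{N+1}=1$. Moreover, $\beta_N\to\infty$ as $\psi\uparrow\psi_*$.

**• Interpolation.** In view of (6), put $g_k=c_{k-1}-\sigma z_k$, where $c_{-1}=c_N$. Write $g_k=m_kz_k$ with $m_k\in\mathbb C$. Then (7) becomes
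$$E_k:=\operatorname{Re}m_k+t_{k+1}^2\operatorname{Re}m_{k+1}-t_{k+1}(|m_k|+|m_{k+1}|)>0.$$
Define
$$m(s)=\frac1{s(1-s)}-\sigma\ \ge\ 4-\sigma>0\qquad(0<s<1).$$
This positivity is where $\rho>1/4$ is needed. By (10),
$$m_k=\begin{cases}\bar\zeta/\tau-\sigma,&1\le k\le a+2,\\ m(t_k)+o(1),&a+3\le k<N,\\ e^{-i\psi}/(t\tau)-\sigma+o(1),&k=N.\end{cases}$$
We check $E_k>0$ in four cases.

**Case 1:** $1\le k\le a+2$. Here $t_{k+1}=\tau$. For small $\tau$ and large $N$, both $m_k$ and $m_{k+1}$ have modulus at most $1/\tau+4$ and real part at least $1/(2\tau)-4>0$. So $E_k\ge1/(2\tau)-6-8\tau>0$.

**Case 2:** $a+3\le k\le N-2$. Here
$$E_k=m(t_k)(1-t_k)^2+o(1)\ge(4-\sigma)\tau^2+o(1)>0.$$

**Case 3:** $k=N-1$. Up to $o(1)$, we have $m_{N-1}=m(t)$ and
$$\operatorname{Re}m_N=m(t)-\frac{1-\cos\psi}{t\tau},\qquad|m_N|^2=m(t)^2+\frac{2\sigma(1-\cos\psi)}{t\tau}.$$
The second identity gives $|m_N|=m(t)+O(\tau^2)+o(1)$. Hence
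$$E_{N-1}\ge m(t)\tau^2-\frac{\psi_*^2}{2\tau}+O(\tau^2)+o(1)=\frac\tau3+O(\tau^2)+o(1)>0.$$

**Case 4:** $k=0$. Fix $\tau$ and $N$ so that the preceding estimates hold for all $\psi\in[0,\psi_*)$. As $\psi\uparrow\psi_*$, the number $m_0=c_N-\sigma$ tends to infinity with limiting argument $O(\tau)$, while $m_1$ is fixed. Since $t_1=\tau$ is small, $E_0\to+\infty$. Fix $\psi$ with $E_0>0$.

Take the numbers $b_k$ from Lemma 3, and let
$$\phi(z)=\min\Big\{\sum b_k\lambda_k:\ \lambda\ge0,\ \sum\lambda_kz_k=z,\ \sum\lambda_k=1\Big\}.$$
The inequalities of Lemma 3 are strict, so $\partial\phi(z_k)$ contains a neighborhood of $g_k$. By (6), $T_0$ is identically equal to $z_{k+1}$ on a bounded neighborhood $U_k$ of $c_k$.

**• Passage to a BQP.** Work in the space of Lemma 2, and let $U_k'$ be the product of $U_k$ with the unit ball of the $y$-space. The test and the center at time $k$ depend only on the last $a+3$ iterates. The orbit has finitely many such configurations, its steps are nonzero, and every test outcome is decided by strict inequalities.

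Hence there is $\delta\in(0,1/4)$ with the following property: if $\|x^j-(z_j,0)\|\le\delta$ for all $j\le k$, then the center chosen by APP at time $k$ lies in $U_k'$.

By Lemma 2, for large $K$ the map $T_K$ sends each $U_k'$ into the $\delta/2$-ball around $(z_{k+1},0)$. The proximal map depends continuously on the data, uniformly on bounded sets. So the same holds, with radius $\delta$, for all nearby problems.

By induction, every start within $\delta$ of $(z_0,0)$ gives $\|x^k-(z_k,0)\|\le\delta$ for all $k$. These starts include an open subset of the box. Since $|z_0-z_1|>1/2$, the iterates do not converge. ∎

**Remark 1** The open set in Theorem 2 contains problems whose solution is strictly complementary: perturb $r$ on the active coordinates.

The theorem also extends to the setting of [1], where $Q$ is not positive definite. Append a variable $\xi\in[0,1]$ with cost $2\xi-\frac\nu2\xi^2$, where $0\le\nu<1$. The proximal map sends this coordinate to $0$ whenever its center is below $2$, so the proof is unchanged. The resulting problem has $\lambda_{\min}(Q)=-\nu$ and a unique KKT point.

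## 4 Restarted algorithm

The orbit above exploits ratios computed from extrapolated steps. The *restarted* algorithm excludes them by working in stages.

A stage starts from a point $v_0$, computes $v_j=T(v_{j-1})$, and forms $d_j$ and $\omega_j$ from $v_0,v_1,\dots$ only. It ends at the first $p$ where the test passes, so $p\ge a+2$. The next stage starts from
$$\hat v=\frac{v_p-\omega_pv_{p-1}}{1-\omega_p}.$$

### 4.1 Global convergence

The next lemma rests on a strongly convex form of the classical residual estimate for PP (cf. [14] and the worst-case bounds in [10]). We include its proof for completeness.

**Lemma 4** *For a problem in $\mathcal P_\rho$, a stage of length $p$ satisfies*
$$\|\hat v-\bar x\|\le\frac{\rho^p}{1-\rho^p}\,\|v_0-\bar x\|.$$

*Proof.* Let $\bar x=0$, $s_j=(\sigma^j-1)/\mu$, and
$$W_j=\sigma^j\|v_j\|^2+2s_jF(v_j)+s_j^2\|d_j\|^2.$$
Inequality (5) with $y=0$ and with $y=v_j$, and the contraction property, give
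$$\begin{aligned}
2F(v_{j+1})+\|d_{j+1}\|^2+\sigma\|v_{j+1}\|^2&\le\|v_j\|^2,\\
2F(v_{j+1})+(1+\sigma)\|d_{j+1}\|^2&\le2F(v_j),\\
\sigma^2\|d_{j+1}\|^2&\le\|d_j\|^2.
\end{aligned}$$
For $j=0$, the first line says $W_1\le\|v_0\|^2$. For $j\ge1$, add the three lines with weights $\sigma^j$, $s_j$ and $s_j^2$. Since
$$\sigma^j+(1+\sigma)s_j+\sigma^2s_j^2=(1+\sigma s_j)^2=s_{j+1}^2,$$
we get $W_{j+1}\le W_j$. Hence $\|d_p\|\le\|v_0\|/s_p$.

As $\omega_p\le\rho$, the point $\hat v$ lies on the segment from $v_p$ to $v_p+d_p/\mu$. By (3) and strong monotonicity, $-\langle d_p,v_p\rangle\ge\mu\|v_p\|^2$. So both endpoints have norm at most $\|d_p\|/\mu\le\|v_0\|/(\sigma^p-1)$. ∎

**Theorem 3** *Let $\varepsilon\in(0,1)$ and $a\ge1$.*

*(i) If $\rho^{a+2}<1/2$, the restarted algorithm converges to $\bar x$ for every problem in $\mathcal P_\rho$ and every start.*

*(ii) If $\rho^{a+2}>1/2$, there is a nonempty open set of three-variable problems in $\mathcal P_\rho$ on which it fails to converge from a nonempty open set of feasible starts.*

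*Proof.* (i) A stage that never ends is the PP algorithm, which converges. Otherwise, Lemma 4 contracts the error by a fixed factor below 1 in every stage, and the error does not grow within a stage.

(ii) We use overshoot across a kink, the mechanism behind the example in [6]. Decrease $\rho$ slightly, keeping $\rho^{a+2}>1/2$. Apply Lemma 2 to $\phi(z)=\mu|z|$, which gives
$$q_K=\tfrac\mu2(z^2+y_1^2+y_2^2)+K\mu(y_1+y_2)+\tfrac K2(z-Ky_1+Ky_2)^2\tag{11}$$
on $[-2,2]\times[0,1]^2$. By (6), $T_0(c)=-1+\rho(c+1)$ whenever this number lies in $(0,2)$.

Run one stage of the limit map $(T_0,0)$ from a point $(z,y)$ near $(1,0)$. Then $v_j=(-1+\rho^j(z+1),0)$ for $1\le j\le a+2$. The ratio $\omega_2$ is close to $\rho$, and all later ratios equal $\rho$. The test therefore passes at $p=a+2$, and $\hat v=(-1,0)$ exactly. By symmetry, a stage starting near $(-1,0)$ ends at $(1,0)$.

Fix small closed balls around these two points. For every map uniformly close to $(T_0,0)$ on a large ball, one stage sends each small ball into the other. By Lemma 2, this covers (11) for large $K$, and all nearby problems. ∎

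**Remark 2** Problem (11) also defeats the original algorithm (2) with the parameters $\varepsilon=0.1$, $a=2$ of [1]. Take $\mu=1/9$. Starting from $0.8$, APP with the limit map repeats the ten values
$$0.8,\ 0.62,\ 0.458,\ 0.3122,\ 0.18098,\ -0.8,\ -0.62,\ -0.458,\ -0.3122,\ -0.18098.$$
Along each half of the cycle the ratios are $7.47\ldots,\ 0.18\ldots,\ 0.9,\ 0.9,\ 0.9$. So the test passes exactly at $\pm0.18098$, with center $\mp1$.

Near the phase whose newest iterate is $0.8$, the ten-step map of the last five iterates is constant. The argument of Theorem 3(ii) then gives non-convergence on (11) for large $K$.

### 4.2 Speed-up for the linear iteration

We now assume that there are no bounds, which is the model used in [1] to derive APP. Then $T(x)=Mx$, where $M=(I+Q)^{-1}$ has its eigenvalues in $(0,\rho]$. A stage of length $p$ is the map
$$\Phi_p(v)=P(M)v,\qquad P(\lambda)=\lambda^{p-1}\frac{\lambda-\omega}{1-\omega},$$
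where $\omega=\omega_p(v)$ lies between the extreme eigenvalues of $M$. With $\Phi_p(0)=0$, this map is continuous and homogeneous.

Within a stage the ratios are nondecreasing, because $\|d_j\|^2=\langle d_{j-1},d_{j+1}\rangle$. So at most $1/\varepsilon$ indices $j\ge3$ fail to be stable. Every stage with $v_0\ne0$ thus has
$$a+2\le p\le\bar p:=a+2+a/\varepsilon.$$

Let $R(\rho)$ be the supremum of $\limsup_k\|x^k-\bar x\|^{1/k}$ over all such problems and starts, where $k$ counts evaluations of $T$. The corresponding quantity for PP is $\rho$, so the worst-case speed-up is $\ln R(\rho)/\ln\rho$. Let $w=0.2784\ldots$ solve $\ln w=-1-w$, and put
$$S_*=1+1/w=4.591\ldots$$

**Lemma 5** *Fix $0<S<\frac{a+1}{a+2}S_*$, and let $\rho$ be sufficiently close to $1$. Then for all $0<\lambda_-\le\lambda_+\le\rho$ there is $\theta\in(0,1)$ such that*
$$|P(\lambda_-)|^\theta\,|P(\lambda_+)|^{1-\theta}\le\rho^{Sp}\tag{12}$$
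*for all $\omega\in[\lambda_-,\lambda_+]$ and $a+2\le p\le\bar p$.*

*Proof.* Put $s_\pm=1-\lambda_\pm$, $\kappa=s_+/s_-\le1$ and $\alpha=1/(1-\omega)$. Then
$$|P(\lambda_-)|=\lambda_-^{p-1}(\alpha s_--1),\qquad|P(\lambda_+)|=\lambda_+^{p-1}(1-\alpha s_+).$$

If $\kappa\ge\sqrt{1-\rho}$, take $\theta=\kappa/(1+\kappa)$. By the weighted arithmetic–geometric mean inequality, the left side of (12) is at most $1-2\theta\le1-\sqrt{1-\rho}$. This is below $\rho^{S\bar p}$ for $\rho$ near 1.

Otherwise take $\theta=\kappa/(w+\kappa)$, so that $\theta ws_-=(1-\theta)s_+$. We use $1-y\le e^{-y}$ and $y-1\le e^{wy}$; the latter is the tangent inequality at $y=S_*$. The terms containing $\alpha$ cancel, and the logarithm of the left side of (12) is at most
$$-(p-1)\big(\theta s_-+(1-\theta)s_+\big)=-(p-1)(1-\theta)s_+S_*.$$
Here $s_+\ge1-\rho$, $\theta\le\sqrt{1-\rho}/w$ and $p-1\ge\frac{a+1}{a+2}p$. This gives (12) for $\rho$ near 1. ∎

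**Theorem 4** *For the restarted algorithm on problems without bounds, the following hold.*

*(i) If $\varepsilon(a+1)^2\ge0.9$, then $R(\rho)\ge\rho^{S_*}$ for every $\rho\in(0,1)$, already with two variables.*

*(ii) For all $\varepsilon\in(0,1)$, $a\ge1$ and $0<S<\frac{a+1}{a+2}S_*$, we have $R(\rho)\le\rho^S$ when $\rho$ is sufficiently close to $1$.*

*Proof.* (i) We use an orbit on two eigenvectors, as in the analysis of steepest descent [11] and restarted Anderson acceleration [12]. Put $p=a+2$ and $\xi=(1+w)/(p-1)$, so that $e^{-(p-1)\xi}=w$. Let
$$M=\operatorname{diag}(\rho,\rho e^{-\xi}),\qquad\bar\omega=\frac{1+we^{-\xi}}{1+w}\in(e^{-\xi},1).$$
Choose the ratio of the components of $v_0$ so that $\omega_p=\rho\bar\omega$.

If $y$ denotes the squared ratio of the components of $d_{j-1}$, then
$$\frac{\omega_j^2}{\omega_{j-1}^2}=\frac{(1+e^{-2\xi}y)(1+e^{2\xi}y)}{(1+y)^2}\le\cosh^2\xi.$$
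Hence
$$0\le\omega_j-\omega_{j-1}\le1-\frac1{\cosh\xi}\le\frac{\xi^2}2<\frac{0.82}{(a+1)^2}<\varepsilon,$$
and the stage ends at $p$.

The choice of $\bar\omega$ gives $P(\rho e^{-\xi})=-P(\rho)$. So all stages have the same ratios, and each multiplies the norm by $P(\rho)$. With $\alpha=1/(1-\bar\omega)$,
$$P(\rho)=\frac{\rho^p}{1+(\alpha-1)(1-\rho)}\ge\rho^{\,p-1+\alpha}.$$
Finally,
$$\alpha=\frac{S_*}{1-e^{-\xi}}\le S_*\Big(1+\frac1\xi\Big)=S_*+\frac{p-1}w,$$
so $p-1+\alpha\le pS_*$.

(ii) Let $\rho$ be as in Lemma 5. We claim that for every $M$ and every $\chi>\rho^S$ there is $C$ such that
$$\|\Phi_{p_m}\circ\dots\circ\Phi_{p_1}(v)\|\le C\chi^{p_1+\dots+p_m}\|v\|\tag{13}$$
for all $v$, all $m$ and all integers $p_i\in[a+2,\bar p]$. This implies (ii), since the norm decreases within a stage.

Diagonalize $M$, with $\lambda_1\ge\dots\ge\lambda_n$, and write $v^{(i)}$ for the coordinates of $v$. We use induction on $n$. For $n=1$, we have $\Phi_p=0$.

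For $n\ge2$, the hyperplanes $v^{(1)}=0$ and $v^{(n)}=0$ are invariant. On them, (13) holds with a smaller value of $\chi$. So there is $m_0$ such that any $m_0$ stages multiply the norm there by at most $\frac12\chi^{\sum p_i}$. By continuity, homogeneity and compactness, there is $\eta\in(0,1)$ such that any $m_0$ stages multiply the norm by at most $\chi^{\sum p_i}$ whenever they start at a point with
$$\min(|v^{(1)}|,|v^{(n)}|)\le\eta\|v\|.\tag{14}$$

Next apply Lemma 5 with $\lambda_-=\lambda_n$ and $\lambda_+=\lambda_1$. Every stage multiplies $G(v)=|v^{(n)}|^\theta|v^{(1)}|^{1-\theta}$ by at most $\chi^p$. Moreover, $G(v)\le\|v\|$ always, and $\|v\|\le G(v)/\eta$ when (14) fails.

Let $U_j$ be the norm after $jm_0$ stages, divided by $\chi^{\sum p_i}$. If (14) holds at that time, then $U_{j+1}\le U_j$. Otherwise $U_j\le U_0/\eta$. Up to $m_0$ further stages increase the normalized norm by at most a constant $C_1\ge1$, since $\|\Phi_p(v)\|\le\|v\|/(1-\rho)$. Hence $U_j\le C_1U_0/\eta$ for all $j$, and (13) holds with $C=C_1^2/\eta$. ∎

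For $\varepsilon=0.1$ and $a=2$, the worst-case speed-up of the restarted algorithm thus lies between $3.44$ and $4.60$ for all $\rho$ near 1.

## 5 Conclusion

The global convergence of PP does not extend to APP. On $\mathcal P_\rho$, tuning the switching test secures convergence if $\rho<1/4$ and cannot if $\rho>1/4$. Restarting secures it when $a+2$ plain steps already reduce the error by more than half, and this condition is sharp apart from the equality case. By Lemma 1, extrapolating only when $\omega_k\le1/2$ is a safeguard that works on every strictly convex BQP.

The counterexamples persist under perturbation, but their Hessians are badly conditioned, and the dimension in Theorem 2 depends on $\rho$, $\varepsilon$ and $a$. We have not settled the boundary cases $\rho=1/4$ and $\rho^{a+2}=1/2$. Nor have we found the exact critical value of (2) for one fixed $\varepsilon$. For $a\ge2$, Theorems 1 and 2 show that it is at most $1/4$ and tends to $1/4$ as $\varepsilon\to0$.
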